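# Why Temporal Difference Methods Need Target Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Target networks stabilise temporal difference (TD) learning on problems where the plain TD update fails. The usual explanation is better conditioning, which suggests that a sufficiently good optimiser could replace them. We prove that, with black-box nonlinear function approximation, no optimiser can. We introduce *local* methods, which may evaluate a sampled transition anywhere in a small ball of parameters, but not at two distant parameters. They include TD with any optimiser, residual gradient, gradient TD, Gauss–Newton methods and returns of any fixed length. We construct realisable problems with $n$ parameters and a strongly convex fitting loss on which a periodically updated target network reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ expected updates, or $\tilde O(n/\epsilon^2)$ samples. Every local method needs $e^{\Omega(n)}$ queries to reduce the initial error by one per cent, even with infinite data per query. Off-policy, this holds for every discount factor, under Bellman completeness and an almost perfectly conditioned loss. On-policy, the threshold is exact: plain TD converges on all such problems when $\gamma\le 1/2$, and the exponential separation holds for every $\gamma>1/2$.

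## 1 Introduction

Most deep TD algorithms compute their bootstrap targets from an old copy of the value network (Mnih et al., 2015). The copy costs memory and delays learning, and considerable effort has gone into removing it (Kim et al., 2019; Bhatt et al., 2024; Gallici et al., 2024). Fellows et al. (2023) explained what it achieves. They model target networks as *partially fitted policy evaluation* (PFPE), and show that PFPE converges under a long enough update period if the fitting loss is well conditioned and exact fitting is stable. This and later analyses compare target networks with particular update rules. They leave open whether a target network is one remedy among many, or supplies something that other methods cannot obtain.

We answer this question with a lower bound against all methods that lack a stale target. A target network evaluates the same transition under two parameter vectors that are far apart. We call a method *local* if it never does this. A local method is otherwise very powerful. It may jump anywhere in parameter space, use derivatives of every order, take exact expectations and perform unlimited computation.

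Our main results separate PFPE from all local methods by an exponential factor. Off-policy, the separation holds for every discount factor under Bellman completeness and coverage, the standard conditions for fitted methods (Theorem 2). On-policy, it holds exactly when $\gamma>1/2$ (Theorems 3 and 4). In both cases the successful algorithm is ordinary projected PFPE with a constant stepsize.

The proofs identify a role for target networks that differs from conditioning. In our problems, the part of the bootstrap target that locates the solution is indistinguishable from noise at the parameters that produced it. It becomes a usable signal only after the online network has moved to different features. If the target moves too, the signal disappears again. Freezing the target therefore gives access to information that a local method cannot obtain efficiently.

## 2 Preliminaries

*Appendix A constructs the hidden path used in both lower bounds. Appendix B contains the remaining proofs.*

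We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. For a distribution $d$, we write $\langle f,g\rangle_d=\mathbb E_{s\sim d}[f(s)g(s)]$, with norm $\|\cdot\|_d$.

### 2.1 Reinforcement Learning

We evaluate a fixed policy $\pi$ in a finite Markov decision process. To shorten notation, $s$ denotes a state-action pair, $P$ the transition matrix between such pairs under $\pi$, and $r(s)$ the reward. For a discount factor $\gamma\in(0,1)$, the Bellman operator $\mathcal TQ=r+\gamma PQ$ has fixed point $Q^\pi$. Transitions $\varsigma=(s,s')$ are drawn i.i.d. with $s\sim d$ and $s'\sim P(s,\cdot)$. Sampling is *on-policy* if $dP=d$.

The approximator $Q_\omega$ is smooth in $\omega\in\Omega$, where $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior. For online parameters $\omega$ and target parameters $\bar\omega$, the TD-error vector and the fitting loss are
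$$
\delta(\omega,\bar\omega,\varsigma)=\big(r(s)+\gamma Q_{\bar\omega}(s')-Q_\omega(s)\big)\nabla_\omega Q_\omega(s),
\qquad
\mathcal L(\omega;\bar\omega)=\tfrac12\|Q_\omega-\mathcal TQ_{\bar\omega}\|_d^2 .
$$
The expected TD-error vector is $\delta(\omega,\bar\omega)=-\nabla_\omega\mathcal L(\omega;\bar\omega)$. A *problem* consists of $P,r,\gamma,d,\Omega$ and the approximator.

### 2.2 Partially Fitted Policy Evaluation

With stepsize $\alpha$, period $k$ and Euclidean projection $\Pi_\Omega$, PFPE performs
$$
\omega_{i+1}=\Pi_\Omega\big(\omega_i+\alpha\,\delta(\omega_i,\bar\omega_l,\varsigma_i)\big)\quad\text{for }kl\le i<k(l+1),\qquad \bar\omega_l=\omega_{kl}.
$$
*Expected* PFPE uses $\delta(\omega_i,\bar\omega_l)$ instead. The case $k=1$ is TD(0). Exact fitting gives fitted policy evaluation (FPE), which iterates the map $\Phi(\bar\omega)=\arg\min_{\omega\in\Omega}\mathcal L(\omega;\bar\omega)$.

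## 3 Local Policy Evaluation

### 3.1 Local v Target-Based Methods

Model-free methods use a sampled state by passing it through the network. The following definition allows any use of this kind, provided each sample is evaluated only at nearby parameters.

**Definition 1 (Local Method).** Fix a lag $\Delta>0$ and a length $K\ge1$. Let $s_0\sim d$ and $s_{i+1}\sim P(s_i,\cdot)$. A *$(\Delta,K)$-local query* names a centre $\omega_0\in\Omega$. Its answer is the exact joint distribution of the rewards $r(s_0),\dots,r(s_{K-1})$ and the functions
$$
\omega\mapsto Q_\omega(s_i),\qquad i=0,\dots,K,
$$
restricted to $\{\omega\in\Omega:\|\omega-\omega_0\|\le\Delta\}$. A *$(\Delta,K)$-local method* is any adaptive, possibly randomised, algorithm that accesses the problem only through such queries and outputs some $\hat\omega\in\Omega$.

One query suffices to simulate a fresh minibatch of any size, with all derivatives of the network at the centre. Local methods therefore include:

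- TD(0) and $K$-step TD, combined with any optimiser;
- residual gradient (Baird, 1995) and nonlinear GTD2 and TDC (Maei et al., 2009);
- Zap and Gauss–Newton updates (Chen et al., 2020; Ke et al., 2023);
- any target scheme that keeps $\|\omega-\bar\omega\|\le\Delta$.

The answer does not identify individual states. If it did, an algorithm could store $Q_{\bar\omega}(s')$ beside each transition, which is a target network in tabular form. PFPE does not use state identities either. Its only additional resource is that $\omega$ and $\bar\omega$ may be far apart.

### 3.2 Analysis of PFPE

We study problems in which approximation and supervised fitting cause no difficulty.

**Assumption 1 (Regularity).** There is a constant $B\ge1$ such that, for all $\omega,\bar\omega\in\Omega$:

1. $\operatorname{diam}\Omega\le B$, and $Q_{\omega^\star}=Q^\pi$ for some $\omega^\star\in\Omega$;
2. $B^{-1}I\preceq\nabla^2_\omega\mathcal L(\omega;\bar\omega)\preceq BI$;
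3. $\|Q_\omega-Q_{\bar\omega}\|_d\le B\|\omega-\bar\omega\|$ and $\mathbb E\|\delta(\omega,\bar\omega,\varsigma)-\delta(\omega,\bar\omega)\|^2\le Bn$.

Write $e_\omega=Q_\omega-Q^\pi$. Since $\mathcal L(\omega;\omega^\star)=\frac12\|e_\omega\|_d^2$, parameter error and value error are equivalent:
$$
B^{-1/2}\|\omega-\omega^\star\|\le\|e_\omega\|_d\le B\|\omega-\omega^\star\|. \tag{1}
$$

**Assumption 2 (Stable Fitting).** At least one of the following holds.

**(a) Contraction.** For some $\rho<1$ and all $\omega\in\Omega$, $\|\Phi(\omega)-\omega^\star\|\le\rho\|\omega-\omega^\star\|$.

**(b) Completeness and coverage.** For all $\omega\in\Omega$, $\mathcal TQ_\omega\in\{Q_{\omega'}:\omega'\in\Omega\}$. For all $j\ge0$, $dP^j\le Bd$ pointwise. In this case we set $\rho=\gamma$.

The Hessian bound is the eigenvalue assumption of Fellows et al. (2023). Condition (a) is the consequence of their matrix-norm stability assumption that their finite-time analysis uses. Condition (b) is standard for fitted methods (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

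**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\alpha\le1/B$ and $\alpha k\ge B\log\frac{4B^2}{1-\rho}$, then*
$$
\mathbb E\|\bar\omega_l-\omega^\star\|\le B^3\Big(\frac{1+\rho}{2}\Big)^{l}+\frac{2B^3\sqrt{\alpha n}}{1-\rho}.
$$
*For expected PFPE the second term is absent.*

For fixed $B$ and $\rho$, accuracy $\epsilon$ thus costs $O(\log(1/\epsilon))$ expected updates or $O(n\epsilon^{-2}\log(1/\epsilon))$ samples. Theorem 1 is a version of the guarantee of Fellows et al., included to make the dependence on $n$ explicit. Our contribution is the comparison with local methods, expressed as follows.

**Definition 2 (Hard Family).** Consider, for each large even $n$, a finite set of problems with a common domain $\Omega\ni0$. This family is *$K$-hard* if there are $\Delta,c_0>0$, independent of $n$, with the following property. For every $(\Delta,K)$-local method making at most $e^{c_0n}$ queries, there is a problem in the set on which
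$$
\|\hat\omega-\omega^\star\|\ge0.99\,\|\omega^\star\|\ge c_0
$$
with probability at least $1-e^{-c_0n}$.

The method may be designed with full knowledge of the family. It still improves on the guess $\hat\omega=0$ by at most one per cent. By (1), its value error stays above a constant.

## 4 Off-Policy Analysis

**Theorem 2.** *For every $\gamma\in(0,1)$ and $K\ge1$, there is a $K$-hard family satisfying Assumptions 1 and 2(b), with $B$ depending only on $\gamma$ and $K$. Its transitions are deterministic, and for all $\omega,\bar\omega\in\Omega$,*
$$
0.9\,I\preceq\nabla_\omega^2\mathcal L(\omega;\bar\omega)\preceq1.1\,I .
$$

The fitting loss is almost perfectly conditioned, so the benefit of the target network cannot come from inverting its Hessian. Transitions are deterministic, so residual gradient has no double-sampling bias. Nonlinearity is essential: for a linear approximator, one local query determines $\delta(\omega,\bar\omega)$ for all pairs. The order of the exponent is optimal, since grid search reaches any fixed accuracy with $e^{O(n)}$ local queries (Appendix B.6).

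### 4.1 A Hidden Path

We split the parameters as $\omega=(x,y)\in\mathbb R^m\times\mathbb R^m$, so $n=2m$. Let $\mathcal H=\{\pm m^{-1/2}\}^m$. A sequence $p=(p_1,\dots,p_N)\in\mathcal H^N$ is *admissible* if $|\langle p_i,p_j\rangle|\le1/100$ for all $i\ne j$. A point $x$ is *$q$-shallow* for $p$ if $\langle x,p_j\rangle\le1/10$ for all $j>q$. Informally, a shallow point reflects no knowledge of the sequence beyond its first $q$ terms.

**Lemma 1.** *There are absolute constants $C_1\ge1$ and $\Delta_1>0$ such that each admissible $p$ defines smooth maps $S:\mathbb R^m\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R^{256}$ with the following properties.*

*(i) Everywhere, $\|S\|\le1$, $\|\psi\|=1$, and the first and second derivatives of both maps have norm at most $C_1$. The vector $\psi(0)$ does not depend on $p$.*

*Moreover, let $0\le q\le N-4$ and let $x_0$ be $q$-shallow. On the ball $\|x-x_0\|\le\Delta_1$:*

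*(ii) there is one set $J\subseteq\{1,\dots,256\}$ such that $\psi(x)$ is always supported in $J$ and $\psi(S(x))$ is always supported outside $J$;*

*(iii) the maps $S$, $\psi$ and $\psi\circ S$ are determined by $p_1,\dots,p_{q+4}$.*

The map $S$ is a smooth form of the hidden-path constructions of Hirsch et al. (1989) and Rubinstein (2016). The additional map $\psi$ turns the absence of a nearby fixed point into disjointness of features.

### 4.2 What a Frozen Target Reveals

Let $u\in\mathcal H$ be a secret direction and $\eta$ a small constant. Define
$$
F(x,y)=\big(x,\ \psi(x)\otimes y\big)\in\mathbb R^{257m}. \tag{2}
$$
Thus $x$ selects which of 256 blocks of features the weights $y$ act on. In our construction, a state carries a vector $X$ of independent signs, and most sampled states have value $\langle X,F(x,y)\rangle$. Until $\bar y$ is correlated with $u$, their bootstrap target is $\langle X,F(S(\bar x),\eta u)\rangle$. Up to a constant, these states contribute the loss
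$$
\tfrac12\|x-S(\bar x)\|^2+\tfrac12\|y\|^2-\eta\,\big\langle\psi(x),\psi(S(\bar x))\big\rangle\,\langle y,u\rangle .
$$

If the target is frozen, gradient descent moves $x$ to $S(\bar x)$. The two sets of blocks then agree, and $y$ learns $u$.

If $x$ and $\bar x$ are close to a shallow point, the two sets of blocks are disjoint. The part of the target that contains $u$ is then noise whose distribution does not depend on $u$. A local method must either guess $u$ or reach the end of the path. Both take exponentially many queries.

## 5 On-Policy Analysis

On-policy sampling is enough to make linear TD converge (Tsitsiklis & Van Roy, 1997). Under Assumption 1, whether it removes the need for a target network depends on the discount factor.

### 5.1 A Sharp Threshold

**Theorem 3.** *Let Assumption 1 hold with $dP=d$ and $\gamma\le1/2$. For $\alpha\le1/(8B^5)$, TD(0) satisfies*
$$
\mathbb E\|\omega_i-\omega^\star\|^2\le B^2\Big(1-\frac{\alpha}{2B}\Big)^i+2B^2\alpha n .
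$$
*For expected updates the second term is absent.*

Up to $\gamma=1/2$, the simplest local method matches the dependence of PFPE on $n$ and $\epsilon$. Beyond this value, no local method does.

**Theorem 4.** *For every $\gamma\in(1/2,1)$ and $K\ge1$, there is a $K$-hard family satisfying Assumptions 1 and 2(a), with $B$ and $\rho$ depending only on $\gamma$ and $K$. In each problem, $P$ is irreducible and aperiodic, and $d$ is its stationary distribution.*

The threshold comes from the identity
$$
\mathcal L(\omega;\omega)-\mathcal L(\omega^\star;\omega)=\tfrac12\|e_\omega\|_d^2-\gamma\langle e_\omega,Pe_\omega\rangle_d . \tag{3}
$$
For $\gamma\le1/2$, the right side is nonnegative. The true value function then fits every bootstrap target at least as well as the network that produced it, and convexity makes the TD update point towards $\omega^\star$. For $\gamma>1/2$, the right side is negative whenever the error is nearly constant across states. We use such an error component to embed the mechanism of Section 4.2 in an on-policy problem while keeping the loss strongly convex.

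### 5.2 How Stale Must the Target Be?

Fellows et al. (2023) found that a fixed period gives no stability benefit as stepsizes tend to zero. Our lower bounds give a corresponding obstruction at constant stepsizes.

**Corollary 1.** *For each family in Theorems 2 and 4, there are constants $c_1,c_2>0$, independent of $n$, such that the following hold for expected updates with $\alpha\le1/B$ and $\bar\omega_0=\omega_0=0$.*

1. *If $\alpha k\ge c_2$, PFPE reaches accuracy $\epsilon$ on every problem in $O(\log(1/\epsilon))$ target updates.*
2. *If $\alpha k\le c_1$, then on some problem its error after $\lfloor e^{c_0n}\rfloor$ steps is at least $0.99\|\omega^\star\|$. The same holds for a Polyak-averaged target with rate $\lambda\in(0,1]$ whenever $\alpha/\lambda\le c_1$.*

Keeping a second copy of the network is therefore not enough. The online network must be allowed to move a constant distance from it.

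## 6 Related Work

**Analysis of Target Networks.** The closest work is Fellows et al. (2023), whose framework we use. Lee & He (2019), Zhang et al. (2021) and Che et al. (2024) prove convergence with target networks under linear approximation. Wu et al. (2025) show that linear TD, PFPE and FPE apply different preconditioners to one linear system. Lee (2026) studies periodic and soft targets in linear $Q$-learning, and Weissmann et al. (2026) study the choice of period in the tabular case. Asadi et al. (2023) treat strongly convex fitting losses under a condition that gives convergence for every period, including $k=1$. These works analyse specific algorithms. We know of no earlier exponential separation between target networks and a general class of target-free methods.

**Nonlinear TD.** Tsitsiklis & Van Roy (1997) show that on-policy TD can diverge with a nonlinear approximator. Brandfonbrener & Bruna (2020) relate its convergence to conditioning and reversibility. Maei et al. (2009) obtain a convergent algorithm by descending a projected Bellman error. Their guarantee concerns stationary points of a nonconvex objective, so it is consistent with our lower bounds.

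**Removing Target Networks.** Bhatt et al. (2024) and Gallici et al. (2024) replace target networks with normalisation layers. This changes the approximator, whereas our theorems concern algorithms that must work with the approximator they are given. Our results show that a general guarantee for target-free learning has to use structure beyond Assumptions 1 and 2.

**Oracle Lower Bounds.** Hiding a fixed point at the end of a long path is due to Hirsch et al. (1989). Rubinstein (2016) gives a Euclidean version with constant accuracy, and Lin & Sternfeld (1985) construct related maps in infinite dimensions. Our simulation argument follows the random-direction technique of Woodworth & Srebro (2016) and Carmon et al. (2020). Evaluating one sample at two points is known to give polynomial gains in stochastic optimisation (Duchi et al., 2015; Arjevani et al., 2023). There, nearby points suffice. Here the gain is exponential and the points must be far apart.

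## 7 Conclusions

We have shown that a stale target can be exponentially more powerful than any local use of a value network. The separation holds off-policy for every discount factor, and on-policy exactly when $\gamma>1/2$.

These are worst-case, black-box results. Our approximators are purpose-built, smooth but not analytic, and have exponentially long descriptions. We do not claim that standard architectures are hard, and methods that learn a separate model from raw states fall outside Definition 1. The constants must depend on $K$, since complete returns from $\pi$ reduce the task to convex regression. It remains open whether the separation survives when on-policy sampling and Bellman completeness are imposed together.

## A Derivation of the Hidden Path

Throughout the appendices, $\sigma:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

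*Proof of Lemma 1.*

**Geometry.** Put $p_0=0$. For $0\le i<N$, let $\Lambda_i$ be the line through $p_i$ and $p_{i+1}$, and let $V_i=\operatorname{span}(p_i,p_{i+1})\supseteq\Lambda_i$. Write $D_i(x)=\operatorname{dist}(x,\Lambda_i)$ and $D=\min_iD_i$. Then
$$
\operatorname{dist}(\Lambda_i,V_j)\ge2/3\qquad\text{if }i\ge1\text{ and }|i-j|\ge2. \tag{4}
$$
Indeed, admissibility gives $\|a_1p_i+a_2p_{i+1}\|^2\ge0.99(a_1^2+a_2^2)$ for $i\ge1$. Hence $v\in\Lambda_i$ and $v'\in V_j$ satisfy $\|v\|^2\ge0.495$ and $|\langle v,v'\rangle|\le0.03\|v\|\|v'\|$. It follows that $\|v-v'\|^2\ge(1-0.03^2)\|v\|^2>4/9$.

In particular, nonconsecutive lines are at least $2/3$ apart. Any point has $D_i<1/3$ for at most two indices, which are consecutive.

**Definition of the maps.** For $\xi\le1/8$ and a set of indices $I$, let
$$
\beta_{i,\xi}=1-\sigma(D_i/\xi-1),\qquad \chi_{I,\xi}=1-\prod_{i\in I}(1-\beta_{i,\xi}).
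$$
The function $\chi_{I,\xi}$ equals $1$ within distance $\xi$ of $\bigcup_{i\in I}\Lambda_i$, and $0$ at distance $5\xi/3$ or more. We omit $I$ when it contains all indices. Define
$$
\Gamma(t)=\sum_{i=0}^{N-1}\sigma(t-i)(p_{i+1}-p_i),\qquad
\theta=\frac{\sum_i i\,\beta_{i,1/8}}{\sum_i\beta_{i,1/8}}\quad\text{on }\{D<1/8\}.
$$
The curve $\Gamma$ equals $0$ for $t\le0$, lies on the segment $[p_i,p_{i+1}]$ for $t\in[i,i+1]$, and equals $p_N$ for $t\ge N$. If $D_i(x)<1/8$, then $\theta(x)\in[i-1,i+1]$. Set
$$
S=\chi_{1/16}\cdot\Gamma\big(\theta-3+6\chi_{1/32}\big)\quad\text{on }\{D<1/8\},
$$
and $S=0$ elsewhere. This is smooth because $\chi_{1/16}$ vanishes for $D\ge5/48$.

Partition the indices into seven *classes*: $\{0\}$, and the six residue classes modulo $6$ of $\{1,\dots,N-1\}$. Let $Z_0=\chi_{1/64}$, and let $Z_1,\dots,Z_7$ be the functions $\chi_{I,1/8}$ for these classes $I$. Set
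$$
\psi=\bigotimes_{j=0}^7\Big(\cos\big(\tfrac\pi2\sigma(Z_j)\big),\ \sin\big(\tfrac\pi2\sigma(Z_j)\big)\Big).
$$

**Property (i).** Clearly $\|S\|\le1$ and $\|\psi\|=1$. Each $D_i$ is the norm of an affine orthogonal projection. Where $D_i\ge\xi$, its first and second derivatives have norms at most $1$ and $1/\xi$. Where $D_i\le4\xi/3$, the function $\beta_{i,\xi}$ is constant.

Near any point, at most two of the $\beta_{i,\xi}$ are nonzero. The denominator of $\theta$ is at least $1$, and locally $\theta$ is an integer plus a ratio involving only these two bumps. The derivatives of $\Gamma$ are bounded by absolute constants. The chain rule now gives absolute bounds on the first two derivatives of $S$, each $Z_j$ and $\psi$. Finally, $D_0(0)=0$ and $D_i(0)>2/3$ for $i\ge1$, so $\psi(0)$ does not depend on $p$.

**Property (ii).** For $i>q$ and $v\in\Lambda_i$, we have $\langle v,p_i+p_{i+1}\rangle\ge0.99$, while $\langle x_0,p_i+p_{i+1}\rangle\le0.2$. Thus
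$$
D_i(x_0)\ge0.79/\sqrt{2.02}>1/2\qquad\text{for all }i>q. \tag{5}
$$
We claim that one of the functions $Z_j$ takes the value $0$ at one of the points $x_0,S(x_0)$ and the value $1$ at the other. The following cases are exhaustive.

*Case 1: $D(x_0)\ge1/32$ and $D(S(x_0))=0$.* Then $Z_0(x_0)=0$ and $Z_0(S(x_0))=1$.

*Case 2: $D(x_0)<1/32$.* Choose $i$ with $D_i(x_0)<1/32$, and let $I$ be its class. By (5), $i\le N-4$. We have $S(x_0)=\Gamma(\theta(x_0)+3)\in\Lambda_j$ for some $j\in\{i+2,i+3\}$. Every index in $I$ differs from $j$ by at least $2$. Hence $\chi_{I,1/8}$ equals $1$ at $x_0$ and $0$ at $S(x_0)$.

*Case 3: $D(S(x_0))>0$.* Both the curve $\Gamma$ and the origin lie on the lines, so $0<\chi_{1/16}(x_0)<1$. Therefore $1/16<D(x_0)<1/8$ and $\chi_{1/32}(x_0)=0$. Choose $i$ with $D_i(x_0)<1/8$, and let $I$ be its class. The point $S(x_0)$ is a nonzero multiple of $\Gamma(\theta(x_0)-3)$. Thus $i\ge3$, and $S(x_0)\in V_j$ for some nonnegative $j\in\{i-4,i-3\}$. Every index in $I$ is positive and differs from $j$ by at least $2$. By (4), $\chi_{I,1/8}$ equals $1$ at $x_0$ and $0$ at $S(x_0)$.

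This proves the claim. Choose an absolute $\Delta_1\le1/4$ such that each $Z_j$ and $Z_j\circ S$ changes by at most $1/3$ over distance $\Delta_1$. Throughout the ball, one fixed tensor factor is then $(1,0)$ in one of $\psi,\psi\circ S$ and $(0,1)$ in the other. This gives (ii).

**Property (iii).** By (5), all bumps with $i>q$ vanish on the ball. So $\psi$, $\theta$ and the functions $\chi$ involve only $\Lambda_0,\dots,\Lambda_q$ there, and $\theta\le q$. Consequently $S(x)$ involves only $p_1,\dots,p_{q+3}$ and lies in some $V_j$ with $j\le q+2$. By (4), $\psi(S(x))$ involves only $\Lambda_0,\dots,\Lambda_{q+3}$. These lines are determined by $p_1,\dots,p_{q+4}$. ∎

## B Proofs

### B.1 PFPE Analysis

*Proof of Theorem 1.* We first find a $B^2$-Lipschitz function $V$ on $\Omega$ with
$$
V(\omega^\star)=0,\qquad \|\omega-\omega^\star\|\le V(\omega),\qquad V(\Phi(\omega))\le\rho V(\omega). \tag{6}
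$$
Under Assumption 2(a), take $V(\omega)=\|\omega-\omega^\star\|$. Under 2(b), take $V(\omega)=\sqrt B\sup_{j\ge0}\|P^je_\omega\|_d$. Jensen's inequality and coverage give $\|P^jf\|_d\le\sqrt B\|f\|_d$, which yields the Lipschitz bound. The lower bound follows from (1). By completeness and uniqueness of the minimiser, $e_{\Phi(\omega)}=\gamma Pe_\omega$, which gives the contraction.

Condition on $\bar\omega_l$ and write $\phi=\Phi(\bar\omega_l)$. The map $\omega\mapsto\omega+\alpha\delta(\omega,\bar\omega_l)$ is $(1-\alpha/B)$-Lipschitz on $\Omega$, and $\phi=\Pi_\Omega(\phi+\alpha\delta(\phi,\bar\omega_l))$. Projection is nonexpansive, so each inner step satisfies
$$
\mathbb E\|\omega_{i+1}-\phi\|^2\le(1-\alpha/B)^2\,\mathbb E\|\omega_i-\phi\|^2+\alpha^2Bn .
$$
By (6), $\|\bar\omega_l-\phi\|\le2V(\bar\omega_l)$. After $k$ steps, therefore,
$$
\mathbb E\|\bar\omega_{l+1}-\phi\|\le2e^{-\alpha k/B}V(\bar\omega_l)+B\sqrt{\alpha n}.
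$$
Using $V(\bar\omega_{l+1})\le V(\phi)+B^2\|\bar\omega_{l+1}-\phi\|$ and the condition on $\alpha k$, we obtain
$$
\mathbb EV(\bar\omega_{l+1})\le\tfrac{1+\rho}2\,\mathbb EV(\bar\omega_l)+B^3\sqrt{\alpha n}.
$$
Iterate from $V(\bar\omega_0)\le B^3$. Expected updates have no variance term. ∎

### B.2 Two Auxiliary Lemmas

**Lemma 2.** *Fix $R\ge1$, $\eta\in(0,1]$, $\Delta>0$ and $K\ge1$. Put*
$$
\varepsilon=\eta/100,\qquad N=\lfloor e^{\varepsilon^2m/(8R^2)}\rfloor,\qquad \Omega=\{(x,y):\|x\|\le R,\ \|y\|\le R\}.
$$
*Consider problems on $\Omega$ indexed by an admissible $p\in\mathcal H^N$ and $u\in\mathcal H$, with $\omega^\star=(0,t^\star u)$ and $t^\star\ge\eta$. Suppose that whenever*
$$
0\le q\le N-4,\qquad x_0\text{ is }q\text{-shallow},\qquad|\langle u,y_0\rangle|\le\varepsilon, \tag{7}
$$
*the answer to the $(\Delta,K)$-local query at $(x_0,y_0)$ is a function of $(x_0,y_0,q,p_1,\dots,p_{q+4})$ alone. Then the family is $K$-hard.*

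*Proof.* Take $m$ large enough that $N\ge4$. By padding, assume the method makes exactly $T=\lfloor N/4\rfloor$ queries. Draw $u,p_1,\dots,p_N$ independently and uniformly from $\mathcal H$, without conditioning on admissibility.

Simulate the method by answering its $i$-th query with the function in the hypothesis, taking $q=4(i-1)$. Extend this function and the method arbitrarily to inputs on which they are undefined, keeping all queries and the output in $\Omega$. Let $(x_i,y_i)$, $i\le T$, be the simulated queries, and let $(x_{T+1},y_{T+1})$ be the simulated output. The $i$-th point depends only on the method's random seed and $p_1,\dots,p_{4(i-1)}$.

For a fixed $v$ with $\|v\|\le R$ and a uniform $h\in\mathcal H$, Hoeffding's inequality gives
$$
\Pr(|\langle v,h\rangle|>\varepsilon)\le2e^{-\varepsilon^2m/(2R^2)}\le2N^{-4}.
$$
Apply this to $\langle p_i,p_j\rangle$ for $i<j$, to $\langle x_i,p_j\rangle$ for $i\le T$ and $j>4(i-1)$, and to $\langle y_i,u\rangle$ for $i\le T+1$. In each case the two vectors are independent. There are at most $N^2$ such products, so with probability at least $1-2N^{-2}$ all have absolute value at most $\varepsilon$.

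On this event, $p$ is admissible and every simulated query satisfies (7). By induction, the simulation coincides with the true run on the problem $(p,u)$. Its output satisfies
$$
\|\hat\omega-\omega^\star\|\ge t^\star-\langle y_{T+1},u\rangle\ge0.99\,t^\star .
$$
By averaging, some pair $(p,u)$ with $p$ admissible makes this hold with probability at least $1-2N^{-2}$ over the seed. Since $n=2m$, Definition 2 holds for large $n$ with $c_0=\varepsilon^2/(32R^2)$. ∎

Call a smooth map on $\Omega$ *tame* if it and its first two derivatives are bounded in norm independently of $m$, $p$ and $u$.

**Lemma 3.** *Suppose that, conditionally on a discrete label, a transition is generated by independent uniform signs. Suppose also that $Q_\omega(s)$, $Q_\omega(s')$ and $r(s)$ are affine in these signs, with coefficient vectors that are tame uniformly over labels. Then part 3 of Assumption 1 holds with $B$ independent of $m$, $p$ and $u$.*

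*Proof.* Condition on the label. The $L^2$ norm of an affine function of independent signs is the Euclidean norm of its coefficient vector. This gives the Lipschitz bound. Such a function $Z$ also satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Each of the $n$ coordinates of $\delta(\omega,\bar\omega,\varsigma)$ is a product of two such functions with bounded $L^2$ norms. By Cauchy–Schwarz, each coordinate has bounded second moment. ∎

### B.3 Off-Policy Lower Bound

*Proof of Theorem 2.* Take $R=2$, $\eta=1/(60C_1(K+1))$ and $\Delta=\min(\Delta_1,\eta/100)$. Let $N$ and $\Omega$ be as in Lemma 2. Fix an admissible $p$ and $u\in\mathcal H$.

**The fitted update.** For $\omega=(x,y)$, put $v=\langle u,y\rangle/\eta$ and $f(v)=1+\sum_{j=0}^{K-1}\sigma(v-j)$. Define
$$
U(\omega)=\Big((1-\sigma(v))\,S(x)+(\sigma(v)-\sigma(v-K))\,x,\ \ \eta f(v)\,u\Big),\qquad \omega^\star=\big(0,(K+1)\eta u\big).
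$$
The two coefficients in the first component are nonnegative and sum to at most $1$. So $U$ maps $\Omega$ into itself. It is tame by Lemma 1(i).

The function $f$ is nondecreasing, takes values in $[1,K+1]$, and satisfies $f(j)=j+1$ for $j=0,\dots,K$. After $K+1$ applications of $U$, every point therefore has $v=K+1$. Any such point is mapped to $\omega^\star$. Thus $U^{K+2}\equiv\omega^\star$ and $U(\omega^\star)=\omega^\star$. Direct substitution also gives
$$
U^j(\omega)=\big(S(x),\,j\eta u\big)\qquad\text{if }v\le1/3\text{ and }1\le j\le K+1. \tag{8}
$$

**The problem.** The states are the pairs $(j,X)$, with layer $j\in\{0,\dots,K+1\}$ and $X\in\{\pm1\}^{257m}$, and an absorbing state $\bot$. The transitions are $(j,X)\to(j+1,X)$ for $j\le K$ and $(K+1,X)\to\bot$. With $F$ from (2), set
$$
Q_\omega(j,X)=\gamma^{-j}\langle X,F(U^j(\omega))\rangle,\qquad Q_\omega(\bot)=0,\qquad r(K+1,X)=\gamma^{-(K+1)}\langle X,F(\omega^\star)\rangle .
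$$
All other rewards are zero. The distribution $d$ gives mass $\mu$ to $\bot$ and to each layer $j\ge1$, and mass $1-(K+2)\mu$ to layer $0$. Within each layer, $X$ is uniform. The constant $\mu>0$ is chosen below.

**Completeness and coverage.** We have $\mathcal TQ_\omega=Q_{U(\omega)}$. On $\bot$ and on layers $j\le K$, this follows from the definitions. On the last layer, it follows from $U^{K+2}\equiv\omega^\star$. In particular, $Q_{\omega^\star}=Q^\pi$. Under each $dP^j$, the vector $X$ is uniform within each layer, so $dP^j\le d/\mu$.

**Conditioning.** Write $U(\bar\omega)=(\tilde x,\tilde y)$. Since $\|F(\omega)\|=\|\omega\|$, the loss conditional on layer $0$ equals
$$
\tfrac12\|\omega\|^2-\langle x,\tilde x\rangle-\langle\psi(x),\psi(\tilde x)\rangle\langle y,\tilde y\rangle+\tfrac12\|U(\bar\omega)\|^2 .
$$
Its Hessian differs from $I$ by at most $3C_1\|\tilde y\|\le1/20$ in norm. The loss conditional on layer $j\ge1$ is
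$$
\tfrac12\gamma^{-2j}\|F(U^j(\omega))-F(U^{j+1}(\bar\omega))\|^2 .
$$
By tameness, its Hessian is bounded by a constant depending only on $\gamma$ and $K$. A sufficiently small $\mu=\mu(\gamma,K)$ therefore gives $0.9I\preceq\nabla_\omega^2\mathcal L\preceq1.1I$. Lemma 3, with the layer as the label, gives the rest of Assumption 1.

**Local queries.** Suppose the centre satisfies (7). Then $v\le1/50$ on the query ball, so (8) applies. Split $X$ into blocks $X^0,\dots,X^{256}$ of length $m$. By Lemma 1(ii), on the ball we have
$$
Q_\omega(0,X)=\langle X^0,x\rangle+\sum_{\nu\in J}\psi_\nu(x)\langle X^\nu,y\rangle
$$
and, for $1\le j\le K+1$,
$$
\gamma^jQ_\omega(j,X)=\langle X^0,S(x)\rangle+j\eta\sum_{\nu\notin J}\psi_\nu(S(x))\langle X^\nu,u\rangle .
$$

A trajectory of length $K$ from layer $0$ has zero rewards. Its observations are functions of $X^0$, $(X^\nu)_{\nu\in J}$ and $(\langle X^\nu,u\rangle)_{\nu\notin J}$.

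A trajectory from a later layer may include the final reward, which is a fixed multiple of $\sum_\nu\psi_\nu(0)\langle X^\nu,u\rangle$. It does not visit layer $0$, so its observations are functions of $X^0$ and $(\langle X^\nu,u\rangle)_{\nu\ge1}$.

In either case the listed variables are independent. Each $\langle X^\nu,u\rangle$ is distributed as $m^{-1/2}$ times a sum of $m$ uniform signs, whatever the value of $u$. By Lemma 1(i) and (iii), the functions applied to these variables are determined by $p_1,\dots,p_{q+4}$. Trajectories from $\bot$ show only zeros. The hypothesis of Lemma 2 holds, so the family is $K$-hard. ∎

### B.4 Convergence Below the Threshold

*Proof of Theorem 3.* We have $\mathcal L(\omega;\bar\omega)=\frac12\|e_\omega-\gamma Pe_{\bar\omega}\|_d^2$, which gives (3). Since $dP=d$, Jensen's inequality gives $\|Pf\|_d\le\|f\|_d$. So (3) is nonnegative for $\gamma\le1/2$. Strong convexity of $\mathcal L(\cdot\,;\omega)$ now yields
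$$
\langle\delta(\omega,\omega),\omega-\omega^\star\rangle\le\mathcal L(\omega^\star;\omega)-\mathcal L(\omega;\omega)-\frac{\|\omega-\omega^\star\|^2}{2B}\le-\frac{\|\omega-\omega^\star\|^2}{2B}.
$$
Also $\|\delta(\omega,\omega)\|\le B\|(I-\gamma P)e_\omega\|_d\le2B^2\|\omega-\omega^\star\|$. Hence
$$
\mathbb E\|\omega_{i+1}-\omega^\star\|^2\le\big(1-\alpha/B+4\alpha^2B^4\big)\,\mathbb E\|\omega_i-\omega^\star\|^2+\alpha^2Bn .
$$
For $\alpha\le1/(8B^5)$, the factor in parentheses is at most $1-\alpha/(2B)$. Summing the recursion proves the result. ∎

### B.5 On-Policy Lower Bound

*Proof of Theorem 4.* We construct an approximator whose fitting loss is the explicit function (12) below. We then check convexity, contraction and hardness.

**Constants and auxiliary functions.** Let $c=7/(2\gamma-1)$ and $b=c+3$. The hypothesis $\gamma>1/2$ makes $c$ positive, and this choice gives
$$
2c-(c+6)/\gamma=1/\gamma . \tag{9}
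$$
Let $\hat y=(1-\sigma(\|y\|-1))\,y$. Then $\hat y=y$ for $\|y\|\le4/3$ and $\hat y=0$ for $\|y\|\ge5/3$. By Lemma 1(i), for any unit vectors $\zeta$ and $u$, the function $\langle\psi(x),\zeta\rangle\langle\hat y,u\rangle$ has gradient and Hessian bounded by an absolute constant $C_2\ge1$.

Set $\eta=1/(4C_1C_2)$ and $\Delta=\min(\Delta_1,\eta/100)$. Let $\tau$ be a sufficiently large constant depending only on $\gamma$ and $K$. Below, $O(1)$ terms are independent of $\tau$, $m$, $p$ and $u$. Take $R=2\tau$, let $N$ and $\Omega$ be as in Lemma 2, and put $\omega^\star=(0,\tau u)$.

We use the following smooth functions of $t=\langle u,y\rangle$.

- $a(t)$ equals $t$ for $t\le1$ and $b$ for $t\ge2b$, with $0\le a'\le1$.
- $z(t)=(\tau-b-t+a(t))/(\tau-b)$. It is nonincreasing, equals $1$ for $t\le1$, and equals $(\tau-t)/(\tau-b)$ for $t\ge2b$. It always satisfies $|z(t)|\le|\tau-t|/(\tau-b)$.
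- $\kappa(t)=1-\sigma(4t/\eta)$. It equals $1$ for $t\le\eta/12$ and $0$ for $t\ge\eta/4$.
- $g(t)=c\,z(t)+3\kappa(t)$.
- $w(t)$ satisfies $w(\tau)=0$ and $w''>0$, with $w'(t)=t-b$ for $t\le2$ and $w'(t)=t-\tau$ for $t\ge\tau-c$. Such a function exists because $w'(2)=-c-1<-c=w'(\tau-c)$.

The tangent to $w$ at $\tau-c$ gives
$$
2w(t)\ge2c(\tau-t)-c^2 . \tag{10}
$$
A bar denotes evaluation at the target parameters. For example, $\bar t=\langle u,\bar y\rangle$ and $\bar g=g(\bar t)$.

**The chain.** A state is $s=(X_0,\dots,X_K)$, where each $X_j$ is a sign vector divided into the six blocks listed in the table below. The next state is $(X',X_0,\dots,X_{K-1})$, with $X'$ fresh and uniform. After $K+1$ steps the state is exactly uniform. The chain is therefore irreducible and aperiodic, and we take $d$ to be its uniform stationary distribution.

Writing $X_j^{(1)}$ for block 1, let $r(s)=\gamma^{-K}b\langle X_K^{(1)},u\rangle$. The Bellman equation gives
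$$
Q^\pi(s)=\sum_{j=0}^K\gamma^{-j}b\,\langle X_j^{(1)},u\rangle .
$$

**The approximator.** Set $Q_\omega=Q^\pi+e_\omega$, where
$$
e_\omega(s)=h(\omega)+\sum_{j=0}^K\langle X_j,E_j(\omega)\rangle,\qquad h=\sqrt{c(\tau-b)/\gamma}\;z .
$$
Independence of the signs gives
$$
\|e_\omega\|_d^2=h^2+\sum_{j=0}^K\|E_j\|^2,\qquad \langle e_\omega,Pe_{\bar\omega}\rangle_d=h\bar h+\sum_{j=0}^{K-1}\langle E_j,\bar E_{j+1}\rangle .
$$
Let $C_K=\sum_{j=1}^{K-1}\gamma^{-2j}$. The table defines $E_0$ and $E_1$. For $2\le j\le K$, the vector $E_j$ equals $-\gamma^{-j}gu$ in block 1 and zero elsewhere.

| Block | Length | $E_0$ | $E_1$ | Contribution to $-\gamma\langle e_\omega,Pe_{\bar\omega}\rangle_d$ |
|---|---|---|---|---|
| 1 | $m$ | $y-tu+(a-b)u$ | $-gu/\gamma$ | $(a-b)\bar g-C_Kg\bar g$ |
| 2 | $1$ | $C_Kg$ | $-g/\gamma$ | $C_Kg\bar g$ |
| 3 | $1$ | $\sqrt{3(\tau-b)/\gamma}\,z$ | $\sqrt{3(\tau-b)/\gamma}\,\kappa$ | $-3(\tau-b)z\bar\kappa$ |
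| 4 | $m$ | $x$ | $\kappa S(x)/\gamma$ | $-\langle x,\bar\kappa S(\bar x)\rangle$ |
| 5 | $256m$ | $\psi(x)\otimes\hat y$ | $(\eta\kappa/\gamma)\,\psi(\kappa S(x))\otimes u$ | $-G(\omega;\bar\omega)$ |
| 6 | $1$ | $\operatorname{sign}(\tau-t)\sqrt\Xi$ | $0$ | $0$ |

Here
$$
G(\omega;\bar\omega)=\eta\bar\kappa\,\big\langle\psi(x),\psi(\bar\kappa S(\bar x))\big\rangle\,\langle\hat y,u\rangle
$$
and, with $C_K'=C_K^2+\gamma^{-2}+\sum_{j=1}^K\gamma^{-2j}$,
$$
\Xi=2w-(a-b)^2-\frac{\tau-b}{\gamma}\,(bz^2+3\kappa^2)-C_K'g^2-\|\hat y\|^2-\frac{\kappa^2}{\gamma^2}\big(\|S(x)\|^2+\eta^2\big).
$$
This choice of $\Xi$ makes
$$
\|e_\omega\|_d^2=\|x\|^2+\|y-tu\|^2+2w(t). \tag{11}
$$

**Block 6 is well defined and tame.** There are three ranges of $t$.

*Range $t\le2b$.* The quantity $2w-(a-b)^2$ is constant for $t\le1$. By (10), it is at least $2c\tau-O(1)$ throughout the range. Also $0\le z,\kappa\le1$, so $bz^2+3\kappa^2\le c+6$, and the remaining terms are $O(1)$. By (9), $\Xi\ge\tau/\gamma-O(1)\ge1$.

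*Range $2b\le t\le\tau-c$.* For all $t\ge2b$, we have $a=b$, $\kappa=0$ and $\hat y=0$. Hence
$$
\Xi=2w(t)-\vartheta(\tau-t)^2,\qquad\vartheta=\frac{b}{\gamma(\tau-b)}+\frac{C_K'c^2}{(\tau-b)^2}.
$$
With $v=\tau-t\in[c,\tau]$, inequality (10) gives $\Xi\ge2cv-c^2-\vartheta v^2$. This bound is concave in $v$. It equals $c^2(1-\vartheta)$ at $v=c$ and $(2c-b/\gamma)\tau-O(1)$ at $v=\tau$. Both values exceed $1$ for large $\tau$, so again $\Xi\ge1$.

*Range $t\ge\tau-c$.* Here $2w=(\tau-t)^2$, so the signed root equals $\sqrt{1-\vartheta}\,(\tau-t)$.

Block 6 is therefore smooth and tame, as are the other blocks. Lemma 3 gives part 3 of Assumption 1. By (11), $e_{\omega^\star}=0$, which gives part 1.

**The fitting loss.** The term $h$ contributes $-c(\tau-b)z\bar z$ to $-\gamma\langle e_\omega,Pe_{\bar\omega}\rangle_d$. Adding blocks 1 to 3 gives
$$
(a-b)\bar g-(\tau-b)z\bar g=(t-\tau)\bar g .
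$$
Up to a term depending only on $\bar\omega$, we obtain
$$
\mathcal L(\omega;\bar\omega)=\tfrac12\|x-\bar\kappa S(\bar x)\|^2+\tfrac12\|y-tu\|^2+w(t)+\bar g\,t-G(\omega;\bar\omega). \tag{12}
$$
By the choice of $\eta$, the gradient and Hessian of $G$ in $\omega$ have norm at most $1/(4C_1)\le1/4$.

If $\|y\|\le2$, then $w''(t)=1$, and the Hessian of (12) lies between $\frac34I$ and $\frac54I$. If $\|y\|>2$, then $G$ vanishes, and the eigenvalues are $1$ and $w''(t)$. The function $w''$ is continuous, positive and equal to $1$ outside a compact interval. Part 2 of Assumption 1 follows, in fact on all of $\mathbb R^n$.

**FPE contracts.** Let $(x,y)$ be the minimiser of (12) over $\mathbb R^n$. In each of the two cases below, our bounds place it in $\Omega$, so it equals $\Phi(\bar\omega)$.

*Case $\bar t\ge\eta/4$.* Then $\bar\kappa=0$, so $x=0$, $y=tu$ and $w'(t)=-c\bar z\ge-c$. This forces $t=\tau-c\bar z$. For large $\tau$,
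$$
\|\Phi(\bar\omega)-\omega^\star\|=c|\bar z|\le\frac{c\,|\tau-\bar t|}{\tau-b}\le\tfrac12|\tau-\bar t|\le\tfrac12\|\bar\omega-\omega^\star\| .
$$

*Case $\bar t<\eta/4$.* Then $\bar z=1$ and $\bar g=b-3(1-\bar\kappa)$. Stationarity gives
$$
\|x-\bar\kappa S(\bar x)\|\le\frac1{4C_1},\qquad\|y-tu\|\le\frac14,\qquad w'(t)+b=3(1-\bar\kappa)+\langle u,\nabla_yG\rangle . \tag{13}
$$
The last equation implies $w'(t)\le-c+1/4<0$, so $t<\tau$. We claim that $t\ge\eta/2$.

If $\|y\|\le1$, then $w'(t)+b=t$, and $\hat y=y$ in a neighbourhood. The first bound in (13) gives $\langle\psi(x),\psi(\bar\kappa S(\bar x))\rangle\ge1/2$. Hence
$$
t\ge3(1-\bar\kappa)+\eta\bar\kappa/2\ge\eta/2 .
$$
If $\|y\|>1$, the second bound in (13) gives $|t|>3/4$. The last equation gives $w'(t)+b\ge-1/4$, so $t\ge-1/4$. Thus $t>3/4\ge\eta/2$, proving the claim.

Since $\|x\|\le5/4$, we conclude that
$$
\|\Phi(\bar\omega)-\omega^\star\|^2\le2+(\tau-\eta/2)^2,\qquad\|\bar\omega-\omega^\star\|^2\ge(\tau-\eta/4)^2 .
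$$
For large $\tau$, the first bound is strictly smaller than the second. The two cases together give Assumption 2(a), with $\rho<1$ depending only on $\gamma$ and $K$.

**Local queries.** Suppose the centre satisfies (7). On the query ball, $t\le\eta/50$. So $a=t$, $z=\kappa=1$ and $g=b$, and $2w-(a-b)^2$ is constant. The components of $Q_\omega=Q^\pi+e_\omega$ simplify as follows.

- In block 1, every term containing $u$ cancels, leaving $\langle X_0^{(1)},y\rangle$.
- The term $h$ and the coefficients of blocks 2 and 3 are fixed constants.
- The coefficients of blocks 4 and 6 are fixed functions of $x$, $y$ and $S(x)$.
- Block 5 has 256 sub-blocks. By Lemma 1(ii), those with $\nu\in J$ enter only through $\psi_\nu(x)\langle X_0^{(5,\nu)},\hat y\rangle$. Those with $\nu\notin J$ enter only through $(\eta/\gamma)\psi_\nu(S(x))\langle X_1^{(5,\nu)},u\rangle$.

Write the sampled trajectory as $s_i=(Y_i,Y_{i-1},\dots,Y_{i-K})$, where $Y_{-K},\dots,Y_K$ are independent and uniform. The rewards $r(s_0),\dots,r(s_{K-1})$ use block 1 of $Y_{-K},\dots,Y_{-1}$, and only through inner products with $u$. The values at $s_0,\dots,s_K$ use block 1 only of $Y_0,\dots,Y_K$.

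Thus $u$ enters the observations only through inner products with groups of $m$ signs that are used in no other way. These inner products are independent of each other and of all remaining signs. Their distribution does not depend on $u$. By Lemma 1(iii), all the coefficient functions listed above are determined by $p_1,\dots,p_{q+4}$. The hypothesis of Lemma 2 holds, so the family is $K$-hard. ∎

### B.6 Staleness and Tightness

In both families, $\|Pf\|_d\le\sqrt B\|f\|_d$. Since $\|\delta(\omega,\bar\omega)\|\le B\|e_\omega-\gamma Pe_{\bar\omega}\|_d$, inequality (1) gives
$$
\|\delta(\omega,\bar\omega)\|\le2B^4,\qquad\|\delta(\omega,\omega)\|\le2B^3\|\omega-\omega^\star\| . \tag{14}
$$

*Proof of Corollary 1.* Part 1 is Theorem 1. For part 2, each expected update moves the online parameters by at most $2\alpha B^4$. The lag $\|\omega-\bar\omega\|$ of PFPE is therefore at most $2\alpha kB^4$. The Polyak update $\bar\omega_{i+1}=(1-\lambda)\bar\omega_i+\lambda\omega_{i+1}$ satisfies
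$$
\|\omega_{i+1}-\bar\omega_{i+1}\|\le(1-\lambda)\big(\|\omega_i-\bar\omega_i\|+2\alpha B^4\big),
$$
so its lag is at most $2\alpha B^4/\lambda$. With $c_1=\Delta/(2B^4)$, each step of either method can be computed from one local query. Theorems 2 and 4 then apply. ∎

Finally, we justify the grid-search bound stated in Section 4. Strong convexity and optimality of $\Phi(\omega)$ give $\|\omega-\Phi(\omega)\|\le B\|\delta(\omega,\omega)\|$. By (6),
$$
(1-\rho)\|\omega-\omega^\star\|\le V(\omega)-V(\Phi(\omega))\le B^3\|\delta(\omega,\omega)\| .
$$
Together with (14), this shows that minimising $\|\delta(\omega,\omega)\|$ over an $\epsilon$-net of $\Omega$ gives error at most $2B^6\epsilon/(1-\rho)$. This takes $(O(B/\epsilon))^n$ local queries. At any sufficiently small fixed accuracy, the local query complexity of both families is therefore $e^{\Theta(n)}$.
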